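\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\er}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of the dynamic programming theorem\\
for budget constrained model training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem behind AutoBCT, the hyperparameter
optimisation algorithm of Cironis, Palczewski and Aivaliotis: value iteration
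is well defined, computes the finite horizon values and increases to the
infinite horizon value, which solves the Bellman equation. The original proof
propagates eigenvalue estimates through the Kalman filter and relies on the
general theory of stochastic control for finite horizons. We need neither.
Regarded as functions of the unknown coefficients, the expected rewards of all
strategies with a bounded horizon lie in one separable $L^1$ space, so countably
many strategies serve all posteriors at once. Conditioning on the first
observation then gives the Bellman equation for finite and infinite horizons
together.
\end{abstract}

\section{Introduction}

Tuning a machine learning model takes computing time, and at some point another
attempt costs more than it is likely to gain. Cironis, Palczewski and Aivaliotis
\cite{CPA} describe this trade-off as a Bayesian problem of control and stopping.
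The score of a model and the cost of training it are unknown linear combinations
of basis functions of the hyperparameters. Each training epoch reveals a noisy
reading of both, after which one accepts the model or tries again. Their
algorithm, AutoBCT, takes these decisions with the help of a value function
computed by value iteration.

The procedure is justified by the main theorem of that paper,
\cite[Theorem~2.3]{CPA}. Rewards in this theorem are unbounded and undiscounted,
the control set may be uncountable, and no continuity in the control is assumed.
The aim of this note is to prove it by elementary means and in the same
generality.

\subsection{Main Contribution}

The proof in \cite{CPA} starts from the Bellman operator $\cT$. Three lemmas on
the Kalman update and a closed formula for the expected cost show that $\cT$
preserves a growth condition in the posterior means and the eigenvalues of the
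posterior covariances. The identification of the iterates with the finite
horizon values is referred to \cite{BS}. This is the step at which nearly
optimal controls have to be selected measurably. A fourth lemma bounds the value
function, truncation gives convergence, and a passage to the limit inside $\cT$
gives the fixed point equation.

We start instead from the optimal values $W_N$ of the problems with at most $N$
epochs and prove the single identity
\begin{equation}\label{eqn:main}
W_{N+1}=\cT W_N,\qquad 1\le N\le\infty,
\end{equation}
where $\infty+1=\infty$. The argument rests on one observation: if the unknown
coefficients $\theta$ are held fixed, then the expected reward of a strategy
with at most $N$ epochs is bounded by a multiple of $1+\|\theta\|$, uniformly
in the strategy. This bound settles both difficulties.
\begin{itemize}
\item \emph{Integrability.} The value at a posterior is dominated by a multiple
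of the conditional expectation of $1+\|\theta\|$, which is integrable. No
estimate of the filter is required.
\item \emph{Measurability.} The expected rewards belong to the separable space
$L^1(e^{-\|\theta\|}d\theta)$, on which each Gaussian posterior is a continuous
linear functional. Hence one list of strategies approaches the optimum at every
posterior, and we may select the first entry that is good enough.
\end{itemize}
Apart from the formula for the Gaussian posterior, which is needed to state the
theorem, the proof uses only basic integration theory and the separability of
$L^1$. It also covers singular covariance matrices, which occur in the
computations of \cite{CPA} but are excluded from its estimates.

\subsection{Related literature}

The closest earlier work, besides \cite{CPA}, is the sequential analysis of
Arrow, Blackwell and Girshick \cite{ABG} and Wald and Wolfowitz \cite{WW}.
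Writing the Bayes risk as the integral of a risk function, conditioning on the
first observation and truncating the horizon all belong to that tradition, as
does the use of separability of strategy spaces \cite{Wald}. For partially
observed Markov decision processes, the value is represented as a supremum of
linear functionals of the posterior in \cite{SS} and, on continuous spaces, in
\cite{PVSP,LOSS}. Pasting countably many nearly optimal controls is a known
substitute for measurable selection, see, e.g., \cite{BT}, where the countable
family comes from semicontinuity and a covering argument. We claim none of these
ideas. Our contribution is to combine them so that one bound does the work of
both the estimates and the general theory used in \cite{CPA}. The separation
principle and the truncation step below are essentially those of \cite{CPA}.

Recent elementary treatments of dynamic programming do not cover the present
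problem directly. Light \cite{Light} considers discounted problems and assumes
that measurable nearly optimal selectors exist. Peng, Stachurski and Yang
\cite{PSY} dispense with discounting, but require the optimum in the Bellman
operator to be attained by a policy. Wang, Li and Hjalmarsson \cite{WLH} study a
discounted linear-Gaussian model. They use the conservation of the expected
posterior second moment, of which our integrability argument is the first moment
analogue, and they avoid questions of measurability by replacing the Gaussian
innovation with a countably supported one.

\subsection{Paper structure}

Section~\ref{sec:control} recalls the model and states the results.
Appendix~\ref{app:aux} contains the only lemma, which reduces the optimisation
to countably many strategies. The theorems are proved in
Appendix~\ref{app:proofs}.

\section{Stochastic control problem}\label{sec:control}

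\subsection{Model overview}

Hyperparameters range over a non-empty measurable space $\U$. We are given
measurable basis functions $\bphi:\U\to\er^J$ and $\bpsi:\U\to\er^K$, measurable
noise levels $\sigma_H,\sigma_T:\U\to(0,\infty)$ and a constant $\gamma>0$.
Training with hyperparameters $u_n$ produces the observation
$y_{n+1}=(h_{n+1},t_{n+1})$ of a score and a cost,
\begin{equation}\label{eqn:obs}
h_{n+1}=\balpha^T\bphi(u_n)+\sigma_H(u_n)\epsilon_{n+1},\qquad
t_{n+1}=\bbeta^T\bpsi(u_n)+\sigma_T(u_n)\eta_{n+1}.
\end{equation}
The errors $\epsilon_n,\eta_n$ are standard normal and independent of one another
and of the unobserved vector $\theta=(\balpha,\bbeta)$. Stopping after $\tau$
epochs earns
\[
G=\balpha^T\bphi(u_{\tau-1})-\gamma\sum_{n=1}^{\tau}t_n^+ .
\]
We put $G=-\infty$ on $\{\tau=\infty\}$, which amounts to optimising over almost
surely finite stopping times.

A \emph{state} is a quadruple $x=(\mu^\alpha,\Sigma^\alpha,\mu^\beta,\Sigma^\beta)$
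of means and positive semidefinite covariance matrices. We identify it with the
law $N(\mu^\alpha,\Sigma^\alpha)\otimes N(\mu^\beta,\Sigma^\beta)$ on $\er^{J+K}$
and write $m(u,x)=(\mu^\alpha)^T\bphi(u)$ for the mean score of $u$ under $x$.

\subsection{Technical details}

Decisions may depend only on past observations. Thus a \emph{strategy}
$\pi=((u_n)_{n\ge0},\tau)$ consists of a point $u_0\in\U$, measurable maps
$u_n=u_n(y_1,\dots,y_n)$ into $\U$, and a map $\tau=\tau(y_1,y_2,\dots)$ into
$\{1,2,\dots,\infty\}$ such that, for finite $n$, $\{\tau=n\}$ is a Borel
condition on $y_1,\dots,y_n$. For $1\le N\le\infty$, let $\Pi_N$ be the set of
strategies with $\tau\le N$. We write $E_x^\pi$ for the expectation when
$\theta$ has law $x$ and $\pi$ is used, and $E_x^u$ when only the first control
$u_0=u$ matters.

The hypotheses are those of \cite{CPA}:
\begin{itemize}
\item[\textbf{(A)}] $\bphi$ and $\bpsi$ are bounded;
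\item[\textbf{(S)}] $\sigma_H$ and $\sigma_T$ lie between two positive constants.
\end{itemize}
Let $c$ be an upper bound for $\|\bphi\|$, $\|\bpsi\|$ and $\sigma_T$, and put
$M(\theta)=c(1+\|\theta\|)$. For a fixed strategy, \eqref{eqn:obs} expresses $G$
as a measurable function of $\theta$ and the errors. Denote by $r(\theta,\pi)$
its integral over the errors. Since $|\balpha^T\bphi(u)|\le M(\theta)$,
$0\le t_n^+\le c(\|\theta\|+|\eta_n|)$ and $E|\eta_n|\le1$, we have
\begin{equation}\label{eqn:bound}
G\le M(\theta)\quad\text{for every }\pi,\qquad\qquad
|r(\theta,\pi)|\le(1+\gamma N)M(\theta)\quad\text{for }\pi\in\Pi_N,\ N<\infty .
\end{equation}
By the first inequality and Tonelli's theorem, the expected reward
\[
R(x,\pi):=E_x^\pi[G]=\int r(\theta,\pi)\,x(d\theta)
\]
is well defined in $[-\infty,\infty)$. It is a Borel function of $x$, as one
sees by writing $\theta=\mu+\Sigma^{1/2}Z$, where $\mu$ and $\Sigma$ are the mean
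and covariance of $x$ and $Z$ is standard normal.

\subsection{Separation principle}

Let $\ef_n=\sigma(y_1,\dots,y_n)$. By the Kalman filter
\cite[Section~4.7]{Ben}, the conditional law of $\theta$ given $\ef_n$ is the
state $x_n$ defined by $x_0=x$ and
\[
\mu^\alpha_{n+1}=\mu^\alpha_n+\frac{h_{n+1}-m(u_n,x_n)}{s_n^2}\,
\Sigma^\alpha_n\bphi(u_n),\qquad
\Sigma^\alpha_{n+1}=\Sigma^\alpha_n-
\frac{\Sigma^\alpha_n\bphi(u_n)\bphi(u_n)^T\Sigma^\alpha_n}{s_n^2},
\]
where $s_n^2=\bphi(u_n)^T\Sigma^\alpha_n\bphi(u_n)+\sigma_H^2(u_n)$, together with
the corresponding formulas for $\bbeta$ in terms of $\bpsi$, $\sigma_T$ and
$t_{n+1}$. This is Bayes' rule: $x_{n+1}$ is $x_n$ multiplied by the likelihood
of $y_{n+1}$ and normalised.

The likelihood is strictly positive, so all $x_n$ have the same support, an
affine subspace $L$ of $\er^{J+K}$. We may therefore fix $L$ and work on the
space $\X$ of states with support $L$. Every state belongs to one such space,
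and positive definite covariances correspond to $L=\er^{J+K}$.

The reward can be rewritten in terms of observable quantities.

\begin{theorem}[{\cite[Theorem~2.2]{CPA}}]\label{thm:separation}
For every state $x$ and strategy $\pi$,
\begin{equation}\label{eqn:separated}
R(x,\pi)=E_x^\pi\Big[m(u_{\tau-1},x_\tau)-\gamma\sum_{n=1}^\tau t_n^+\Big],
\end{equation}
where the integrand is again $-\infty$ on $\{\tau=\infty\}$.
\end{theorem}

\subsection{Dynamic programming formulation}

The values in \cite{CPA} are suprema of the right-hand side of
\eqref{eqn:separated}. The value with at most $N$ epochs and the unrestricted
value are therefore
\[
W_N(x)=\sup_{\pi\in\Pi_N}R(x,\pi),\qquad V=W_\infty .
\]
For a measurable function $\varphi$ on $\X$, the Bellman operator is
\[
\cT\varphi(x)=\sup_{u\in\U}E_x^u\Big[-\gamma t_1^+
+\max\big(m(u,x_1),\varphi(x_1)\big)\Big],
\]
and value iteration is the recursion
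\begin{equation}\label{eqn:scheme}
V_1(x)=\sup_{u\in\U}E_x^u\big[-\gamma t_1^++m(u,x_1)\big],\qquad
V_{N+1}=\cT V_N,\quad N\ge1 .
\end{equation}

\begin{theorem}[{\cite[Theorem~2.3]{CPA}}]\label{thm:main}
Assume \textup{(A)} and \textup{(S)}. Then:
\begin{enumerate}
\item Every step of \eqref{eqn:scheme} makes sense: $V_N$ is a finite Borel
function on $\X$ and the integrands in $\cT V_N$ are integrable.
\item $V_N=W_N$ for every finite $N$.
\item $(V_N)$ is non-decreasing and converges pointwise to $V$, which is finite.
\item $V=\cT V$.
\end{enumerate}
\end{theorem}

\begin{remark}
Of Assumption (S), the proof uses only that the noise levels are positive at
each $u$ and that $\sigma_T$ is bounded above.
\end{remark}

\appendix

\section{Auxiliary result}\label{app:aux}

\begin{lemma}\label{lem:countable}
We have $W_N\uparrow W_\infty$ as $N\to\infty$. Moreover, for each
$1\le N\le\infty$ there are strategies $\pi_1,\pi_2,\dotsc\in\Pi_N$ such that
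\begin{equation}\label{eqn:countable}
W_N(x)=\sup_k R(x,\pi_k)\qquad\text{for all }x\in\X .
\end{equation}
In particular, $W_N$ is Borel.
\end{lemma}

\begin{proof}
Clearly $W_N\le W_{N+1}\le W_\infty$. Let $R(x,\pi)>-\infty$, so that
$\tau<\infty$ almost surely. Replacing $\tau$ with $\tau\wedge N$ does not
increase the cost and changes the score by at most $2M(\theta)\ind{\tau>N}$.
Hence
\[
W_N(x)\ge R(x,\pi)-2E_x^\pi\big[M(\theta)\ind{\tau>N}\big]
\longrightarrow R(x,\pi)
\]
by dominated convergence. This proves the first claim.

Let $\lambda(d\theta)=e^{-\|\theta\|}d\theta$, where $d\theta$ is Lebesgue
measure on $L$ (the unit mass if $L$ is a point). For finite $N$, the set
$\{r(\cdot,\pi):\pi\in\Pi_N\}$ lies in the separable space $L^1(\lambda)$ by
\eqref{eqn:bound}, so it contains a dense sequence $r(\cdot,\pi_k)$. Each
$x\in\X$ is a non-degenerate Gaussian law on $L$ and thus has a bounded density
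with respect to $\lambda$. The functional $f\mapsto\int f\,dx$ is therefore
continuous on $L^1(\lambda)$, and has the same supremum over the set as over the
dense sequence. This is \eqref{eqn:countable}. For $N=\infty$, merge the
sequences obtained for finite $N$ and use the first claim.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
As $\{\tau=n\}$ and $u_{n-1}$ are $\ef_n$-measurable,
\[
\ind{\tau=n}\,m(u_{n-1},x_n)
=E_x^\pi\big[\ind{\tau=n}\,\balpha^T\bphi(u_{n-1})\,\big|\,\ef_n\big].
\]
The $L^1$ norms of these variables sum to at most $\int M\,dx<\infty$, so we may
take expectations and sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $1\le N\le\infty$. By \eqref{eqn:bound},
\[
-(1+\gamma)\int M\,dx\le W_1(x)\le W_N(x)\le\int M\,dx,
\]
so $W_N$ is finite. Also $|m(u,x)|\le\int M\,dx$. Since
$\int M\,dx_1=E_x^u[M(\theta)\,|\,\ef_1]$ and $t_1^+$ are integrable, and $W_N$ is
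Borel by Lemma~\ref{lem:countable}, the integrands in $\cT W_N$ are integrable.

Take a strategy $\pi$ with first control $u$. If $\pi$ continues after observing
$y_1=y$, what remains of it is a strategy $\pi^y$, with controls
$u_{n+1}(y,\cdot)$ and stopping time $\tau(y,\cdot)-1$. The errors after the
first epoch are independent of $(\theta,y_1)$, so
\[
E_x^\pi[G\,|\,\theta,y_1]=-\gamma t_1^++\ind{\tau=1}\,\balpha^T\bphi(u)
+\ind{\tau>1}\,r(\theta,\pi^{y_1}).
\]
Integrating over $\theta$ with respect to its conditional law $x_1$, and then
over $y_1$, gives
\begin{equation}\label{eqn:step}
R(x,\pi)=E_x^u\Big[-\gamma t_1^++\ind{\tau=1}\,m(u,x_1)
+\ind{\tau>1}\,R(x_1,\pi^{y_1})\Big].
\end{equation}
Both steps, and the measurability of the integrands, follow from Tonelli's
theorem applied to $M(\theta)-G\ge0$. For $\tau\equiv1$, \eqref{eqn:step} shows
that $W_1=V_1$.

If $\pi\in\Pi_{N+1}$, then $\pi^y\in\Pi_N$, so $R(x_1,\pi^{y_1})\le W_N(x_1)$ in
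\eqref{eqn:step}. Hence $W_{N+1}\le\cT W_N$.

For the opposite inequality, fix $x\in\X$, $u\in\U$ and $\delta>0$, and take
$(\pi_k)$ from Lemma~\ref{lem:countable}. Let $\pi$ be the following strategy.
\begin{quote}
Train with $u$. Stop if $m(u,x_1)\ge W_N(x_1)$. Otherwise apply to the subsequent
observations the first $\pi_k$ for which $R(x_1,\pi_k)>W_N(x_1)-\delta$.
\end{quote}
Such a $k$ exists by \eqref{eqn:countable}. There are countably many cases, each
a Borel condition on $y_1$, so $\pi\in\Pi_{N+1}$. By \eqref{eqn:step},
\[
W_{N+1}(x)\ge R(x,\pi)\ge
E_x^u\Big[-\gamma t_1^++\max\big(m(u,x_1),W_N(x_1)\big)\Big]-\delta .
\]
As $u$ and $\delta$ are arbitrary, \eqref{eqn:main} follows.

For finite $N$, \eqref{eqn:main} and $W_1=V_1$ say that $(W_N)$ is the sequence
generated by \eqref{eqn:scheme}. This gives Assertions 1 and 2. Assertion 3 is
the first claim of Lemma~\ref{lem:countable} together with the finiteness of
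$W_\infty$, and Assertion 4 is \eqref{eqn:main} for $N=\infty$.
\end{proof}

\end{document}
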